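\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\sss}{\mathbb S}
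\newcommand{\BB}{\mathbb B}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\zb}{\bar z}
\newcommand{\Cs}{\mathcal C_{\mathrm s}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\begin{document}

\title{\sffamily Proximal point sequences that fill the normal cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a Fej\'er monotone sequence converges strongly to a point of its target set $Z$, then its normalized steps and errors can cluster only in the normal cone of $Z$ at that point. We show how little this restriction can be improved. For every nonempty closed convex proper subset $Z$ of a separable Hilbert space, we construct one convex function, with Lipschitz gradient and set of minimizers $Z$, that has the following property. Every proximal point sequence that starts outside $Z$ and uses bounded nonsummable step sizes converges strongly, and both of its direction sequences cluster strongly at every unit normal at its limit, unless the normal cone there is a line. This exception cannot be removed. A Dini condition decides how close the gradient of such a function can be to $\Id-P_Z$. In finite dimensions, for step sizes bounded away from $0$ and $\infty$, the same behaviour is Baire generic among the maximally monotone operators, and among the subdifferentials, whose zero set contains $Z$.
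\end{abstract}

\section{Introduction}

Let $(x_n)_\nnn$ converge strongly to a point $\zb$ of a closed convex set $Z$, with $x_{n+1}\neq x_n\neq\zb$ for all $n$. Its \emph{step directions} and \emph{error directions} are
\begin{equation}\label{e:dir}
s_n:=\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}
\qquad\text{and}\qquad
e_n:=\frac{x_n-\zb}{\|x_n-\zb\|}.
\end{equation}
Rockafellar \cite{Rocky2021} proved that, for the proximal point algorithm in finite dimensions with solution set $Z$, these directions cluster only in the normal cone $N_Z(\zb)$. Bauschke, Krishan Lal, and Wang \cite{BKW} showed that Fej\'er monotonicity alone implies this, for weak cluster points in any Hilbert space. They deduced a ``no zigzagging'' result in finite dimensions when $N_Z(\zb)$ is a ray. Arakcheev and Bauschke \cite{AB} have since extended the inclusion to Fej\'er* monotone sequences.

How much of the normal cone is actually used? In \cite[Example~4.2]{BKW}, the directions cluster at the entire unit circle; there $Z=\{0\}$, and the iterated map is a scaled rotation, which is not a proximal mapping. Convex functions whose gradient curves have nonconvergent secants were found by Daniilidis, Ley, and Sabourau \cite{DLS}, by Bolte and Pauwels \cite{BP}, and by Daniilidis, Haddou, and Ley \cite{DHL}. These examples are also planar and have a single minimizer. For a general set $Z$ a new difficulty appears: the limit depends on the starting point, and the normal cone depends discontinuously on the limit. One might therefore hope that a better inclusion holds for some sets $Z$, for well-conditioned convex functions, or at least for some starting points.

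We prove that, for the proximal point algorithm, there is just one such improvement at the level of unit normals: in finite dimensions the directions converge when $N_Z(\zb)$ is a line. Given any $Z$ in a separable Hilbert space, we construct a single convex function for which the strong cluster sets consist of \emph{all} unit normals at the limit whenever the normal cone there is not a line. This holds for every starting point outside $Z$ and all bounded nonsummable step sizes. The function is a small perturbation of $\tfrac12d_Z^2$, whose own proximal point sequences move along straight lines, and we determine how small the perturbation can be. In finite dimensions, and for step sizes bounded away from $0$ and $\infty$, we show that this behaviour is typical in the sense of Baire category. This contrasts with the directional convergence established in \cite{BBMS} near nondegenerate minimizers of generic smooth functions.

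As in \cite{DLS,BP,DHL}, the function is defined through its level sets, and as in \cite{DHL} its convexity is checked with the criterion of de~Finetti and Crouzeix. Our level sets are slightly translated parallel bodies of $Z$. The main new ingredient is a Lyapunov inequality (Lemma~\ref{l:push}): translating them \emph{against} a normal direction $v$ forces every orbit whose limit has $v$ as a normal to align with $\pm v$. It needs neither compactness nor any regularity of $Z$.

Section~\ref{sec:aux} collects auxiliary results and builds the function. The main theorem and its consequences, which also cover the gradient method and alternating projections, are in Section~\ref{sec:main}. Section~\ref{sec:dini} shows that the size of our perturbation is optimal, and Section~\ref{sec:generic} contains the genericity theorem.

We refer to \cite{BC2017} for notation and for standard facts on projectors and monotone operators. Our standing assumptions are
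\begin{equation*}
\boxed{\;\text{$X$ is a separable real Hilbert space, and $Z\subsetneq X$ is nonempty, closed, and convex.}\;}
\end{equation*}
We write $\sss$ and $\BB$ for the unit sphere and the closed unit ball, and $P_Z$, $d_Z$, $\sigma_Z$ for the projector, distance function, and support function of $Z$. The sets of weak and of strong cluster points of a sequence are denoted by $\mathcal C(\cdot)$ and $\Cs(\cdot)$. If $A$ is maximally monotone, with resolvent $J_A:=(\Id+A)^{-1}$, then a \emph{proximal point sequence} of $A$ with step sizes $\gamma_n>0$ is a sequence satisfying $x_{n+1}=J_{\gamma_nA}x_n$. It is Fej\'er monotone with respect to $\zer A$, that is, $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in\zer A$.

We say that $(x_n)_\nnn$ \emph{zigzags maximally} if $(\forall\nnn)$ $x_{n+1}\neq x_n\notin Z$, if $x_n\to\zb\in Z$ strongly, and if
\begin{equation}\label{e:max}
\boxed{\;N_Z(\zb)\text{ is a line}\quad\text{or}\quad
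\Cs\big((s_n)_\nnn\big)=\Cs\big((e_n)_\nnn\big)=\sss\cap N_Z(\zb).\;}
\end{equation}
A \emph{modulus} is a nondecreasing function $\omega\colon\RR_+\to[0,\tfrac12]$. It is a \emph{Dini modulus} if $\int_0^1\omega(r)r^{-1}\,dr<\infty$. An operator $A\colon X\to X$ is \emph{$\omega$-close to $\Id-P_Z$} if
\begin{equation}\label{e:close}
(\forall x\in X)\quad \|Ax-(x-P_Zx)\|\le\omega\big(d_Z(x)\big)\,d_Z(x).
\end{equation}
In that case $\tfrac12d_Z(x)\le\|Ax\|\le\tfrac32d_Z(x)$; in particular, $\zer A=Z$.

\section{Auxiliary results}\label{sec:aux}

We first record the inclusion whose sharpness is at issue.

\begin{fact}\label{f:BKW}
{\rm (See \cite[Theorem~3.1 and Corollary~3.3]{BKW}.)}
Let $(x_n)_\nnn$ be Fej\'er monotone with respect to $Z$, with $x_n\to\zb\in Z$ and $(\forall\nnn)$ $x_{n+1}\ne x_n\neq\zb$. Then
$$\mathcal C\big((s_n)_\nnn\big)\cup\mathcal C\big((e_n)_\nnn\big)\subseteq N_Z(\zb).$$
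If $X$ is finite-dimensional, then the distances from $s_n$ and $e_n$ to $\sss\cap N_Z(\zb)$ tend to $0$.
\end{fact}

The next observation explains why lines appear in \eqref{e:max}.

\begin{lemma}\label{l:line}
Suppose that $X$ is finite-dimensional, and let $A$ be maximally monotone with $\zer A=Z$. Let $(x_n)_\nnn$ be a proximal point sequence of $A$ in $X\smallsetminus Z$ with $x_n\to\zb\in Z$. If $N_Z(\zb)$ is a ray or a line, then $(s_n)_\nnn$ and $(e_n)_\nnn$ converge to the same vector.
\end{lemma}
\begin{proof}
By Fact~\ref{f:BKW}, there is $v\in\sss$ such that the distances from $s_n$ and $e_n$ to $\{v,-v\}$ tend to $0$. Monotonicity gives $\scal{x_n-x_{n+1}}{x_{n+1}-\zb}\ge0$. Hence $\scal{e_n}{e_{n+1}}\ge0$ and $\scal{s_n}{e_{n+1}}\ge0$. For large $n$, the vectors $e_n$, $e_{n+1}$, $s_n$ are therefore close to the same element of $\{v,-v\}$.
\end{proof}

The following lemma describes how a small displacement is shared between a point of $Z$ and a unit normal at that point.

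\begin{lemma}\label{l:step}
Let $z,z'\in Z$, let $u\in\sss\cap N_Z(z)$ and $u'\in\sss\cap N_Z(z')$, let $R,R'>0$, and let $\ell\in\{R,R'\}$. Set $\Delta:=(z'+R'u')-(z+Ru)$. Then
\begin{equation}\label{e:step1}
\|z'-z\|\le\|\Delta\|,\qquad |R'-R|\le\|\Delta\|,\qquad \|u'-u\|\le2\|\Delta\|/\ell,
\end{equation}
and
\begin{equation}\label{e:step2}
\Big\|u'-u+\frac{z'-z}{\ell}-\frac{\Delta-\scal{\Delta}{u}u}{\ell}\Big\|\le\frac{4\|\Delta\|^2}{\ell^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $P_Z(z+Ru)=z$ and $P_Z(z'+R'u')=z'$. Since $P_Z$ and $\Id-P_Z$ are nonexpansive, $\|z'-z\|\le\|\Delta\|$ and $|R'-R|\le\|R'u'-Ru\|\le\|\Delta\|$. Put $w:=u'$ if $\ell=R$, and $w:=u$ otherwise. Then
\begin{equation}\label{e:step3}
\Delta-(z'-z)=R'u'-Ru=\ell(u'-u)+(R'-R)w,
\end{equation}
which completes the proof of \eqref{e:step1}. Next, $\scal{z'-z}{u}\le0\le\scal{z'-z}{u'}$ implies that $\scal{\Delta}{u}\le R'-R\le\scal{\Delta}{u'}$. Thus
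$$\|(R'-R)w-\scal{\Delta}{u}u\|\le|R'-R|\,\|w-u\|+|R'-R-\scal{\Delta}{u}|\le2\|\Delta\|\,\|u'-u\|\le4\|\Delta\|^2/\ell.$$
Combining this with \eqref{e:step3} gives \eqref{e:step2}.
\end{proof}

We now begin the construction. Set $\kappa:=1/10$.

\begin{lemma}\label{l:drift}
Let $\omega$ be a modulus that is not Dini, and let $(v_j)_{j\in\NN}$ be a sequence in $\sss$. Then there are numbers $1=\tau_0>\tau_1>\cdots\to0$ and a continuous map $b\colon\RR_+\to X$, piecewise $C^1$ on compact subintervals of $\RR_{++}$, such that the following hold:
\begin{enumerate}
\item\label{b:size} $b(0)=0$, $b=0$ on $[1,\infty[$, and $\|b(r)\|\le\kappa\,\omega(r/2)$ for all $r$.
\item\label{b:slope} $r\|b'(r)\|\le\kappa$ wherever $b'$ exists, and $\int_0^\infty\|b'(r)\|\,dr\le4\kappa$.
\item\label{b:window} $b(r)=\|b(r)\|v_j$ on $[\tau_{j+1},\tau_j]$, and $\int_{\tau_{j+1}}^{\tau_j}\|b(r)\|r^{-1}\,dr\ge j$.
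\end{enumerate}
\end{lemma}
\begin{proof}
The function $\alpha_j(t):=\kappa\min\{\omega(\exp(-t)/2),2^{-j}\}$ is nonincreasing and is at least $\kappa2^{-j}\omega(\exp(-t)/2)$. Because $\omega$ is not Dini, $\sum_{i\in\NN}\alpha_j(i)=\infty$. Starting from $m_0:=0$, we can thus choose integers $m_{j+1}\ge m_j+2$ with
$$\sum_{m_j<i<m_{j+1}}\alpha_j(i+1)\ge j.$$
Let $\beta\colon\RR_+\to\RR_+$ be affine between consecutive integers, with $\beta(m_j)=0$ and $\beta(i)=\alpha_j(i+1)$ for $m_j<i<m_{j+1}$. On $[m_j,m_{j+1}]$ we have $\beta\le\alpha_j$ and $|\beta'|\le\kappa$, and the integral of $\beta$ is at least $j$. Since $\beta$ first rises and then falls on this interval, its variation there is at most $2\kappa2^{-j}$.

Now set $\tau_j:=\exp(-m_j)$, let $b(r):=\beta(-\ln r)v_j$ on $[\tau_{j+1},\tau_j]$, and let $b(r):=0$ if $r=0$ or $r\ge1$. Continuity at $0$ follows from $\alpha_j\le\kappa2^{-j}$, and the other assertions follow by the substitution $t=-\ln r$.
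\end{proof}

Given $b$ as in Lemma~\ref{l:drift}, put
$$c(r):=\int_0^rb(t)\,dt\qquad\text{and}\qquad\mu(r):=\max_{0\le t\le r}\|b(t)\|.$$
Then $c$ is $C^1$ and $\kappa$-Lipschitz, $\mu(r)\le\kappa\,\omega(r/2)$, and $\mu(r)\to0$ as $r\downarrow0$. For $x\in X$, the contraction $r\mapsto d_Z(x-c(r))$ of $\RR_+$ has a unique fixed point $\rho(x)$. Our function $f$ is defined by
\begin{equation}\label{e:f}
\boxed{\;\rho(x)=d_Z\big(x-c(\rho(x))\big),\qquad f:=\tfrac12\rho^2.\;}
\end{equation}
It is immediate that $\rho$ is $(1-\kappa)^{-1}$-Lipschitz and that $|\rho-d_Z|\le\kappa\rho$. In particular, $f$ vanishes exactly on $Z$, and $\rho\le2d_Z$. Every $x\notin Z$ decomposes as
\begin{equation}\label{e:decomp}
x=z(x)+\rho(x)u(x)+c(\rho(x)),\quad\text{where } z(x):=P_Z\big(x-c(\rho(x))\big)\text{ and } u(x)\in\sss\cap N_Z(z(x)).
\end{equation}

\begin{lemma}\label{l:f}
The following hold:
\begin{enumerate}
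\item\label{f:convex} $f$ is convex. So is $\varphi\circ\rho$, where $\varphi(0):=0$ and $\varphi'(r):=\exp\big(2\int_0^r\|b'(t)\|\,dt\big)\in[1,3]$.
\item\label{f:grad} $f$ is Fr\'echet differentiable, $\nabla f=0$ on $Z$, and
$$(\forall x\notin Z)\quad\nabla f(x)=\frac{\rho(x)\,u(x)}{1+\scal{b(\rho(x))}{u(x)}}.$$
\item\label{f:lip} $\nabla f$ is $2$-Lipschitz and $\omega$-close to $\Id-P_Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{f:convex}: This is the de~Finetti--Crouzeix argument; compare \cite[Lemma~3.1]{DHL}. Since $r\mapsto r-d_Z(x-c(r))$ is strictly increasing, we have for $r\ge0$ that
$$\rho(x)\le r\;\Leftrightarrow\;d_Z(x-c(r))\le r\;\Leftrightarrow\;(\forall w\in\sss)\ \scal{x}{w}\le\sigma_Z(w)+r+\scal{c(r)}{w}.$$
Let $\psi$ be either $r\mapsto r^2/2$ or $\varphi$. By the last display, the epigraph of $\psi\circ\rho$ is an intersection of convex sets, provided that $t\mapsto\psi^{-1}(t)+\scal{c(\psi^{-1}(t))}{w}$ is concave on $\RR_+$ for every $w\in\sss$. This function is continuous, and its derivative at $t=\psi(r)>0$ is $(1+\scal{b(r)}{w})/\psi'(r)>0$. The latter is nonincreasing in $r$, because its logarithmic derivative is at most
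$$\frac{\|b'(r)\|}{1-\kappa}-\frac{\psi''(r)}{\psi'(r)}\le0.$$
Here we used that $\psi''(r)/\psi'(r)$ equals $1/r$ or $2\|b'(r)\|$, together with Lemma~\ref{l:drift}\ref{b:slope}.

\ref{f:grad}: At points of $Z$, use $0\le f\le2d_Z^2$. Outside $Z$, the function $d_Z$ is $C^1$ with gradient $(\Id-P_Z)/d_Z$. The implicit function theorem applied to \eqref{e:f} gives $\nabla\rho(x)=u(x)/(1+\scal{b(\rho(x))}{u(x)})$ for $x\notin Z$.

\ref{f:lip}: Write $\nabla f=G\circ Y$, where $Y(x):=(\Id-P_Z)(x-c(\rho(x)))$, $G(0):=0$, and
$$(\forall y\ne0)\quad G(y):=\frac{y}{1+\theta(y)},\qquad\theta(y):=\scal{b(\|y\|)}{\frac{y}{\|y\|}}.$$
The map $Y$ is $(1-\kappa)^{-1}$-Lipschitz. We have $|\theta|\le\kappa$, and the local Lipschitz constant of $\theta$ at $y\neq 0$ is at most $2\kappa/\|y\|$. Hence the local Lipschitz constants of $G$ outside $0$ are at most $(1-\kappa)^{-1}+2\kappa(1-\kappa)^{-2}<1.4$. Being continuous at $0$, the map $G$ is $1.4$-Lipschitz, and so $\nabla f$ is $2$-Lipschitz.

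Finally, let $r:=\rho(x)=\|Y(x)\|$ and $d:=d_Z(x)$, so that $r\le 2d$. Then
\begin{equation*}
\|\nabla f(x)-(x-P_Zx)\|\le\|G(Y(x))-Y(x)\|+\|c(r)\|\le3r\mu(r)\le6\kappa\,\omega(d)\,d\le\omega(d)\,d.\qedhere
\end{equation*}
\end{proof}

\section{Maximal zigzagging of all orbits}\label{sec:main}

By an \emph{orbit} of a differentiable convex function $f$ we mean a sequence with $x_0\notin Z$ that is generated, with step sizes $\gamma_n>0$ satisfying $\sum_n\gamma_n=\infty$, by one of the two methods
\begin{subequations}
\begin{alignat}{2}
x_{n+1}&=J_{\gamma_n\nabla f}\,x_n,&\qquad&\text{where }\textstyle\sup_n\gamma_n<\infty;\label{e:prox}\\
x_{n+1}&=x_n-\gamma_n\nabla f(x_n),&&\text{where }\textstyle\sup_n\gamma_n\le\tfrac12.\label{e:gd}
\end{alignat}
\end{subequations}
If $\nabla f$ is $2$-Lipschitz and $\argmin f=Z$, then both iteration maps are nonexpansive and fix $Z$ pointwise. Orbits are then Fej\'er monotone with respect to $Z$.

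\begin{theorem}\label{t:main}
Let $\omega$ be a modulus that is not Dini. Then there is a convex Fr\'echet differentiable function $f\colon X\to\RR_+$ such that the following hold:
\begin{enumerate}
\item\label{t:reg} $\argmin f=f^{-1}(0)=Z$, and $\nabla f$ is $2$-Lipschitz and $\omega$-close to $\Id-P_Z$.
\item\label{t:zig} Every orbit of $f$ zigzags maximally. It converges linearly if $\inf_n\gamma_n>0$.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. In them, $(v_j)_{j\in\NN}$ is an arbitrary sequence in $\sss$, $f$ is the corresponding function \eqref{e:f}, and $(x_n)_\nnn$ is an orbit of $f$. We abbreviate
$$r_n:=\rho(x_n),\quad z_n:=z(x_n),\quad u_n:=u(x_n),\quad\Delta_n:=c(r_n)-c(r_{n+1}),\quad\varepsilon_n:=\|\Delta_n\|/\ell_n,$$
where $\ell_n:=r_n$ in case \eqref{e:prox} and $\ell_n:=r_{n+1}$ in case \eqref{e:gd}. We also set $M:=1+4\sup_n\gamma_n$.

\begin{lemma}\label{l:orbit}
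The following hold:
\begin{enumerate}
\item\label{o:r} $x_{n+1}\neq x_n\notin Z$ and $(1+\gamma_n/2)r_{n+1}\le r_n\le(1+4\gamma_n)r_{n+1}$. Consequently, $r_n\downarrow0$.
\item\label{o:lim} There is $\zb\in Z$ such that $\|z_n-\zb\|\le\mu(r_n)r_n$ and $\|x_n-\zb-r_nu_n\|\le2\mu(r_n)r_n$.
\item\label{o:dir} $\varepsilon_n\to0$, $u_{n+1}-u_n\to0$, $e_n-u_n\to0$, and $s_n-u_n\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{o:r}: Suppose that $x_n\notin Z$, and put $t_n:=\|x_n-x_{n+1}\|$. We use \eqref{e:decomp} and Lemma~\ref{l:f}\ref{f:grad}.

In case \eqref{e:prox}, $x_n=x_{n+1}+\gamma_n\nabla f(x_{n+1})$, so $x_{n+1}\notin Z$ and
\begin{equation}\label{e:impl}
x_n-c(r_{n+1})=z_{n+1}+(r_{n+1}+t_n)u_{n+1},\qquad\frac{\gamma_nr_{n+1}}{1+\kappa}\le t_n\le\frac{\gamma_nr_{n+1}}{1-\kappa}.
\end{equation}
In case \eqref{e:gd},
\begin{equation}\label{e:expl}
x_{n+1}-c(r_n)=z_n+(r_n-t_n)u_n,\qquad\frac{\gamma_nr_n}{1+\kappa}\le t_n\le\frac{\gamma_nr_n}{1-\kappa}<r_n.
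\end{equation}
Apply $d_Z$ to these identities and compare with $d_Z(x_n-c(r_n))=r_n$ and $d_Z(x_{n+1}-c(r_{n+1}))=r_{n+1}$, respectively. In both cases $|r_n-r_{n+1}-t_n|\le\kappa|r_n-r_{n+1}|$. Since $t_n>0$, this gives
$$\frac{t_n}{1+\kappa}\le r_n-r_{n+1}\le\frac{t_n}{1-\kappa}.$$
In case \eqref{e:prox} the claimed inequalities follow at once. In case \eqref{e:gd} we first obtain $r_n-r_{n+1}\le\frac{50}{81}r_n$, hence $r_{n+1}\ge r_n/3>0$, and then the inequalities follow as well. Induction and $\sum_n\gamma_n=\infty$ finish the proof.

\ref{o:lim}\&\ref{o:dir}: By \eqref{e:decomp}, \eqref{e:impl}, and \eqref{e:expl},
\begin{equation}\label{e:Delta}
\Delta_n=\begin{cases}
\big(z_{n+1}+(r_{n+1}+t_n)u_{n+1}\big)-(z_n+r_nu_n)&\text{in case \eqref{e:prox};}\\
(z_{n+1}+r_{n+1}u_{n+1})-\big(z_n+(r_n-t_n)u_n\big)&\text{in case \eqref{e:gd}.}
\end{cases}
\end{equation}
Thus Lemma~\ref{l:step} applies with $\ell=\ell_n$. It yields
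$$\sum_{k\ge n}\|z_{k+1}-z_k\|\le\sum_{k\ge n}\|\Delta_k\|\le\int_0^{r_n}\|b(r)\|\,dr\le\mu(r_n)r_n.$$
Together with $\|c(r_n)\|\le\mu(r_n)r_n$, this proves \ref{o:lim}, and so $e_n-u_n\to0$. It also yields $\|u_{n+1}-u_n\|\le2\varepsilon_n\le2M\mu(r_n)\to0$. Finally, $s_n=u_{n+1}$ in case \eqref{e:prox} and $s_n=u_n$ in case \eqref{e:gd}.
\end{proof}

By Lemma~\ref{l:orbit} and Fact~\ref{f:BKW}, we have $x_n\to\zb$ and
\begin{equation}\label{e:K}
K:=\Cs\big((u_n)_\nnn\big)=\Cs\big((s_n)_\nnn\big)=\Cs\big((e_n)_\nnn\big)\subseteq\sss\cap N,\qquad\text{where } N:=N_Z(\zb).
\end{equation}
The set $K$ is closed. To see that it is large, we follow the orbit while $r_n$ crosses $[\tau_{j+1},\tau_j]$. For $j$ so large that $\tau_j<r_0$, set
$$p_j:=\min\menge{n}{r_n\le\tau_j}\qquad\text{and}\qquad q_j:=\max\menge{n}{r_n\ge\tau_{j+1}}.$$
Then $p_j\to\infty$ and $p_{j+1}\in\{q_j,q_j+1\}$. Lemma~\ref{l:orbit}\ref{o:r} gives $r_{p_j}>\tau_j/M$ and $r_{q_j}<M\tau_{j+1}$. Since $\kappa\ln(\tau_j/\tau_{j+1})\ge j$ by Lemma~\ref{l:drift}, we have $p_j<q_j$ for large $j$. If $p_j\le n<q_j$, then $\Delta_n=\big(\int_{r_{n+1}}^{r_n}\|b(r)\|\,dr\big)v_j$. Moreover, $\ell_n\le Mr$ for $r\in[r_{n+1},r_n]$. Therefore
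\begin{equation}\label{e:L}
L_j:=\sum_{n=p_j}^{q_j-1}\varepsilon_n\ge\frac1M\int_{r_{q_j}}^{r_{p_j}}\frac{\|b(r)\|}{r}\,dr\ge\frac{j-2\kappa\ln M}{M}\to\infty.
\end{equation}
Given $w\in\sss$, put
$$a_n:=\scal{u_n}{w},\qquad h_n:=\scal{z_n-\zb}{w},\qquad\delta_j:=\|v_j-w\|+4\sup_{n\ge p_j}\varepsilon_n.$$
Note that $\scal{v_j-\scal{v_j}{u_n}u_n}{w}=1-a_n^2+\scal{v_j-w}{w-a_nu_n}$ and $\|w-a_nu_n\|\le1$. Applying \eqref{e:step2} to \eqref{e:Delta} and taking the inner product with $w$, we arrive at
\begin{equation}\label{e:key}
\Big|a_{n+1}-a_n+\frac{h_{n+1}-h_n}{\ell_n}-\varepsilon_n(1-a_n^2)\Big|\le\delta_j\varepsilon_n\qquad\text{for } p_j\le n<q_j.
\end{equation}
The term involving $h_n$ records the sliding of $z_n$ along $Z$, and it need not be small compared with $\varepsilon_n$. It can nevertheless be controlled when $-w$ is a normal at $\zb$.

\begin{lemma}[\textbf{pushing against a normal}]\label{l:push}
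Let $v\in\sss\cap N$, and suppose that $-v\in\Cs((v_j)_{j\in\NN})$. Then $v\in K$ or $-v\in K$.
\end{lemma}
\begin{proof}
Take $w:=-v$. Because $z_n\in Z$ and $v\in N_Z(\zb)$, we have $h_n\ge0$. As $r_{n+1}\le\ell_n\le r_n$, it follows that
$$\frac{h_{n+1}-h_n}{\ell_n}\le\frac{h_{n+1}}{r_{n+1}}-\frac{h_n}{r_n}.$$
By Lemma~\ref{l:orbit}\ref{o:lim}, the numbers $V_n:=a_n+h_n/r_n$ lie in $[-1,2]$. Now \eqref{e:key} gives
$$V_{n+1}-V_n\ge\varepsilon_n(1-a_n^2-\delta_j)\qquad\text{for } p_j\le n<q_j.$$
Summing over $n$, we find an index $n_j\ge p_j$ with $1-a_{n_j}^2\le\delta_j+3/L_j$. By \eqref{e:L}, the right side tends to $0$ along a subsequence on which $v_j\to w$. Along it, $|\langle u_{n_j},v\rangle|\to1$. Since these are unit vectors, a further subsequence of $(u_{n_j})$ converges strongly to $v$ or to $-v$.
\end{proof}

\begin{lemma}[\textbf{attraction without sliding}]\label{l:attract}
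Let $w\in\sss$ satisfy $(\forall\nnn)$ $\scal{z_n-\zb}{w}=0$. Let $I\subseteq\NN$ be infinite, and suppose that $v_j\to w$ and $\varliminf\langle u_{p_j},w\rangle>-1$ as $j\to\infty$ in $I$. Then $u_{p_{j+1}}\to w$ as $j\to\infty$ in $I$.
\end{lemma}
\begin{proof}
Fix $\eta\in\left]0,\tfrac12\right[$ so small that $a_{p_j}\ge-1+\eta$ for all large $j\in I$. For large $j\in I$ we also have $\delta_j\le\eta/2$ and $\eta L_j>4$. Fix such a $j$, and let $p_j\le n<q_j$. By \eqref{e:key} with $h_n\equiv0$,
$$a_{n+1}\ge a_n-\eta\quad\text{always,}\qquad\text{and}\qquad a_{n+1}\ge a_n+\eta\varepsilon_n/2\quad\text{if }|a_n|\le1-\eta.$$
So, from $n=p_j$ on, $a_n$ grows by at least $\eta\varepsilon_n/2$ per step until it exceeds $1-\eta$. This must happen before $q_j$, because $\eta L_j/2>2$. The same two inequalities show that $a_n\ge1-2\eta$ implies $a_{n+1}\ge1-2\eta$. Hence $a_{q_j}\ge1-2\eta$. As $\eta$ can be taken arbitrarily small, $u_{q_j}\to w$ along $I$. Finally, $u_{p_{j+1}}-u_{q_j}\to0$ by Lemma~\ref{l:orbit}\ref{o:dir}.
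\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $X$ is separable, we can choose $(v_j)_{j\in\NN}$ so that every point of $\sss\times\sss\times\sss$ is a strong cluster point of the triples $(v_j,v_{j+1},v_{j+2})$. Let $f$ be given by \eqref{e:f}. Then \ref{t:reg} follows from Lemma~\ref{l:f}. Let $(x_n)_\nnn$ be an orbit. By Lemma~\ref{l:orbit}, it stays outside $Z$ and $\|x_n-\zb\|/r_n\to1$, so the convergence is linear if $\inf_n\gamma_n>0$. In view of \eqref{e:K}, it remains to prove $\sss\cap N\subseteq K$ when $N$ is neither $\{0\}$ nor a line.

\emph{Case 1: $N$ is not a linear subspace.} Lemma~\ref{l:push} and $K\subseteq N$ show that
\begin{equation}\label{e:pointed}
v\in\sss\cap N\ \text{ and }\ -v\notin N\quad\Rightarrow\quad v\in K.
\end{equation}
Pick $y\in N$ with $-y\notin N$. Let $v\in\sss\cap N$ be arbitrary, and let $t>0$. Then $v+ty\in N$. Moreover, $-(v+ty)\notin N$, for otherwise $-ty=-(v+ty)+v\in N$. By \eqref{e:pointed}, $(v+ty)/\|v+ty\|\in K$. Letting $t\downarrow0$ gives $v\in K$.

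\emph{Case 2: $N$ is a linear subspace of dimension at least $2$.} Then $Z-\zb\perp N$, so the first hypothesis of Lemma~\ref{l:attract} holds for every vector in $\sss\cap N$. Suppose that some $v\in\sss\cap N$ is not in $K$. Then $\varliminf_n\scal{u_n}{-v}>-1$. Choose $y\in\sss\cap N$ with $y\perp v$, and an infinite set $I$ along which $(v_j,v_{j+1},v_{j+2})\to(-v,y,v)$. We apply Lemma~\ref{l:attract} to $(-v,I)$, then to $(y,I+1)$, and then to $(v,I+2)$. Since $y\perp v$, each conclusion supplies the lower limit required in the next application. Thus, along $I$,
$$u_{p_{j+1}}\to-v,\qquad u_{p_{j+2}}\to y,\qquad u_{p_{j+3}}\to v.$$
This contradicts $v\notin K$.
\end{proof}

Theorem~\ref{t:main} does not say which limits occur. We address this next.

\begin{corollary}[\textbf{prescribed limit}]\label{c:limit}
Let $\omega$ be a modulus that is not Dini, let $\zb\in Z$ satisfy $N_Z(\zb)\ne\{0\}$, and let $\gamma>0$. Then the following hold for the method \eqref{e:prox} with $\gamma_n\equiv\gamma$:
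\begin{enumerate}
\item\label{c:fin} If $X$ is finite-dimensional, then the function constructed for Theorem~\ref{t:main} has an orbit that converges to $\zb$.
\item\label{c:inf} In any dimension, there is a convex function, depending on $\zb$ and satisfying Theorem~\ref{t:main}\ref{t:reg}, with an orbit that converges to $\zb$ and zigzags maximally.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:fin}: Put $T:=J_{\gamma\nabla f}$ and $\Pi x:=\lim_nT^nx$. Then $\Pi$ is nonexpansive, $\Pi T=\Pi$, and $\Pi=\Id$ on $Z$; hence $\|x-\Pi x\|\le2d_Z(x)$. Choose $y_k\notin Z$ with $y_k\to\zb$ and $\rho(y_k)<1$. By Lemma~\ref{l:orbit}\ref{o:r}, the map $T^{-1}=\Id+\gamma\nabla f$ multiplies $\rho$ by a factor in $[1+\gamma/2,1+4\gamma]$. So some backward iterate $y_k'$ of $y_k$ satisfies $1\le\rho(y_k')\le1+4\gamma$. Now $\Pi y'_k=\Pi y_k\to\zb$, and $(d_Z(y_k'))_{k\in\NN}$ is bounded. Thus $(y'_k)_{k\in\NN}$ has a cluster point $x_0$. It satisfies $\rho(x_0)\ge1$ and $\Pi x_0=\zb$.

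\ref{c:inf}: Let $N:=N_Z(\zb)$. Choose $(v_j)_{j\in\NN}$ in $\sss\cap N$ so that the triples $(v_j,v_{j+1},v_{j+2})$ cluster at every point of $(\sss\cap N)^3$, and define $f$ by \eqref{e:f}. Start at $x_0:=\zb+v_0+c(1)$, so that $r_0=1$ and $z_0=\zb$. Since $b$ takes its values in $N$, all $\Delta_n$ lie in $N$. If $z_n=\zb$, then $u_n\in N$, and \eqref{e:Delta} gives $z_{n+1}=P_Z(\zb+r_nu_n+\Delta_n)=\zb$. Hence $z_n\equiv\zb$ and $x_n\to\zb$.

If $v\in\sss\cap N$ and $-v\notin N$, then $\|u_n+v\|\ge d_N(-v)>0$ for all $n$, so $v\in K$ by Lemma~\ref{l:attract}. This proves \eqref{e:pointed}. The rest of Case~1 applies unchanged, and so does Case~2, which uses only triples from $\sss\cap N$.
\end{proof}

For the proximal point algorithm, the sufficient condition in \cite[Corollary~3.4]{BKW} can now be replaced by a characterization.

\begin{corollary}\label{c:nozigzag}
Suppose that $X$ is finite-dimensional, and let $\zb$ be a boundary point of $Z$. Then the following are equivalent:
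\begin{enumerate}
\item $N_Z(\zb)$ is a ray or a line.
\item Whenever $A$ is maximally monotone with $\zer A=Z$, and a proximal point sequence of $A$ in $X\smallsetminus Z$ converges to $\zb$, its directions \eqref{e:dir} converge.
\end{enumerate}
\end{corollary}
\begin{proof}
One implication is Lemma~\ref{l:line}. If $N_Z(\zb)$ is neither a ray nor a line, then it contains at least two unit vectors, and Corollary~\ref{c:limit} applies.
\end{proof}

In \cite[Example~5.2]{BKW}, where $Z=\{0\}\subset\ell^2$, the weak cluster sets reduce to $\{0\}$. For our function they are as large as Fact~\ref{f:BKW} allows.

\begin{corollary}[\textbf{weak cluster points}]
Suppose that $(Z-Z)^\perp$ is infinite-dimensional. Then every orbit of the function in Theorem~\ref{t:main}, with limit $\zb$, satisfies
$$\mathcal C\big((s_n)_\nnn\big)=\mathcal C\big((e_n)_\nnn\big)=\BB\cap N_Z(\zb).$$
\end{corollary}
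\begin{proof}
Fact~\ref{f:BKW} shows that both cluster sets lie in $\BB\cap N_Z(\zb)$. Conversely, let $w\in\BB\cap N_Z(\zb)$, and take an orthonormal sequence $(y_k)_{k\in\NN}$ in $(Z-Z)^\perp\cap\{w\}^\perp$. The vectors $w_k:=w+\sqrt{1-\|w\|^2}\,y_k$ lie in $\sss\cap N_Z(\zb)$ and converge weakly to $w$. As $N_Z(\zb)$ is not a line, there are indices $n_0<n_1<\cdots$ with $\|s_{n_k}-w_k\|\to0$. Then $s_{n_k}\rightharpoonup w$. The argument for $(e_n)_\nnn$ is the same.
\end{proof}

\begin{example}[\textbf{alternating projections}]
Let $U:=X\times\{0\}\subset X\times\RR$. There is a closed convex set $V\subset X\times\RR$ with $U\cap V=Z\times\{0\}$ such that, for every $x_0\notin Z$, the sequence $(x_n)_\nnn$ defined by $(x_{n+1},0):=P_UP_V(x_n,0)$ converges linearly and zigzags maximally.
\end{example}
\begin{proof}
We use the familiar pairing of an epigraph with a hyperplane; see, e.g., \cite{BDNP}. Let $f=\frac12\rho^2$ be the function constructed for Theorem~\ref{t:main}, let $g:=\varphi\circ\rho$ be as in Lemma~\ref{l:f}\ref{f:convex}, and set $V:=\epi g$. Since $g\ge0$, the point $x_{n+1}$ minimizes $\|\cdot-x_n\|^2+g^2$. Now $\nabla(\frac12g^2)$ vanishes on $Z$ and equals $\rho^{-1}\varphi(\rho)\varphi'(\rho)\nabla f$ elsewhere. Hence $x_n=x_{n+1}+\gamma_n\nabla f(x_{n+1})$ with $\gamma_n\in[1,9]$, and Theorem~\ref{t:main} applies.
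\end{proof}

\begin{remark}
We comment on the restrictions in Theorem~\ref{t:main}.
\begin{enumerate}
\item The exception for lines is forced by Lemma~\ref{l:line}. It is not a consequence of Fej\'er monotonicity: if $N_Z(\zb)=\RR v$ with $v\in\sss$, then $x_n:=\zb+(-\frac12)^nv$ is Fej\'er monotone with respect to $Z$, and $s_n=e_n=(-1)^nv$.
\item Separability is needed already for $Z=\{0\}$, because strong cluster sets are separable.
\item For our function, the bound on the step sizes in \eqref{e:prox} cannot simply be dropped. Without it, the proof of Lemma~\ref{l:orbit} still gives parts \ref{o:r} and \ref{o:lim}, as well as $\|u_{n+1}-u_n\|\le2\mu(r_n)$. If $\gamma_n$ grows so fast that $\sum_n\mu(r_n)<\infty$, then the directions converge.
\end{enumerate}
\end{remark}

\section{Smaller perturbations: the Dini threshold}\label{sec:dini}

Theorem~\ref{t:main} allows a modulus that equals $|\ln r|^{-1}$ near $0$. We now show that its assumption on $\omega$ cannot be weakened. For instance, a modulus that equals $|\ln r|^{-1-\delta}$ near $0$, with $\delta>0$, excludes zigzagging for every $Z$.

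\begin{theorem}\label{t:dini}
Let $\omega$ be a Dini modulus, and let $A\colon X\to X$ be continuous, monotone, and $\omega$-close to $\Id-P_Z$. Let $(x_n)_\nnn$ be a proximal point sequence of $A$ with $x_0\notin Z$ and $\sum_n\gamma_n=\infty$. Then $(x_n)_\nnn$ converges strongly to a point of $Z$, and $(s_n)_\nnn$ and $(e_n)_\nnn$ are well defined and converge strongly to the same vector.
\end{theorem}
\begin{proof}
Since $x_n=x_{n+1}+\gamma_nAx_{n+1}$ and $\zer A=Z$, we have $x_{n+1}\ne x_n\notin Z$ for all $n$. In this proof, write $x_n=z_n+d_nu_n$ with $z_n:=P_Zx_n$ and $d_n:=d_Z(x_n)$. The vector
$$\Delta_n:=\big(z_{n+1}+(1+\gamma_n)d_{n+1}u_{n+1}\big)-(z_n+d_nu_n)=\gamma_n(d_{n+1}u_{n+1}-Ax_{n+1})$$
satisfies $\|\Delta_n\|\le\gamma_n\omega(d_{n+1})d_{n+1}$ by \eqref{e:close}. From \eqref{e:step1} and $\omega\le\frac12$ we get $d_n\ge(1+\gamma_n/2)d_{n+1}$. Hence $d_n\downarrow0$ and $\|\Delta_n\|\le2\omega(d_{n+1})(d_n-d_{n+1})$. Using \eqref{e:step1} again, with $\ell=d_n$, we obtain
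$$\|u_{n+1}-u_n\|\le4\,\omega(d_{n+1})\frac{d_n-d_{n+1}}{d_n}\le4\int_{d_{n+1}}^{d_n}\frac{\omega(r)}{r}\,dr
\qquad\text{and}\qquad
\sum_{k\ge n}\|z_{k+1}-z_k\|\le2\omega(d_n)d_n.$$
Because $\omega$ is Dini, $u_n\to u$ for some $u\in\sss$, and $\omega(d_n)\to0$. Thus $z_n\to\zb\in Z$ with $\|z_n-\zb\|/d_n\to0$. It follows that $x_n\to\zb$ and $e_n\to u$. Finally, \eqref{e:close} gives $Ax_{n+1}/d_{n+1}\to u$, so $s_n\to u$.
\end{proof}

\section{Maximal zigzagging is generic}\label{sec:generic}

In this section
\begin{equation*}
\boxed{\;\text{$X$ is finite-dimensional.}\;}
\end{equation*}
Let $\mathcal M$ be the set of maximally monotone operators $A$ on $X$ with $Z\subseteq\zer A$. Let $\mathcal S\subseteq\mathcal M$ consist of those that are subdifferentials of proper lower semicontinuous convex functions. Following Wang \cite{Wang} and Planiden and Wang \cite{PW}, who studied generic uniqueness of solutions, we measure distances through resolvents:
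$$D(A,B):=\sum_{m\ge1}2^{-m}\min\Big\{1,\sup_{\|x\|\le m}\|J_Ax-J_Bx\|\Big\}.$$
By Minty's theorem, the resolvents of the elements of $\mathcal M$ are exactly the firmly nonexpansive maps on $X$ that fix every point of $Z$. Hence $(\mathcal M,D)$ is complete. If $A_k\to A$ and $a\in Ay$, then
\begin{equation}\label{e:graph}
y_k:=J_{A_k}(y+a)\to y\qquad\text{and}\qquad A_ky_k\ni a_k:=y+a-y_k\to a.
\end{equation}
So cyclic monotonicity passes to limits. By Rockafellar's theorem, a maximally monotone operator is a subdifferential if and only if it is cyclically monotone (see \cite[Chapter~22]{BC2017}). Thus $\mathcal S$ is closed, and hence complete.

\begin{fact}\label{f:ppa}
{\rm (See \cite[Theorem~1]{Rocky1976}.)}
If $A$ is maximally monotone and $\zer A\ne\varnothing$, then every proximal point sequence of $A$ with $\inf_n\gamma_n>0$ converges to a point of $\zer A$.
\end{fact}

\begin{theorem}\label{t:generic}
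Let $\mathcal G$ be the set of all $A\in\mathcal M$ such that $\zer A=Z$ and every proximal point sequence of $A$ with $x_0\notin Z$ and $0<\inf_n\gamma_n\le\sup_n\gamma_n<\infty$ zigzags maximally. Then $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal M$, and $\mathcal G\cap\mathcal S$ is a dense $G_\delta$ subset of $\mathcal S$.
\end{theorem}
\begin{proof}
\emph{Step 1: density.} Let $A\in\mathcal M$ and $\varepsilon>0$, and let $f$ be as in Theorem~\ref{t:main} with $\omega\equiv\frac12$. Set
$$A_\varepsilon:=\big(A^{-1}+\varepsilon\,\partial\|\cdot\|\big)^{-1}\qquad\text{and}\qquad B_\varepsilon:=A_\varepsilon+\varepsilon\nabla f.$$
In each sum one term has full domain. Therefore both operators are maximally monotone, and they are subdifferentials if $A$ is.

We have $\zer A_\varepsilon=\zer A+\varepsilon\BB\supseteq Z+\varepsilon\BB$. If $d_Z(x)<\varepsilon$ and $a\in A_\varepsilon x$, then $x+ta\in\zer A_\varepsilon$ for small $t>0$, and monotonicity forces $a=0$. Hence
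\begin{equation}\label{e:local}
B_\varepsilon x=\{\varepsilon\nabla f(x)\}\qquad\text{whenever } d_Z(x)<\varepsilon.
\end{equation}
If $0=a+\varepsilon\nabla f(x)$ with $a\in A_\varepsilon x$, then for $z\in Z$ we get $0=\scal{a}{x-z}+\varepsilon\scal{\nabla f(x)}{x-z}\ge\varepsilon f(x)$, so $x\in Z$. Thus $\zer B_\varepsilon=Z$.

Consider a proximal point sequence of $B_\varepsilon$ as in the statement. By \eqref{e:local} it never enters $Z$, so its consecutive terms are distinct. By Fact~\ref{f:ppa} and \eqref{e:local}, one of its tails is an orbit of $f$ with step sizes $\varepsilon\gamma_n$. Theorem~\ref{t:main} now shows that $B_\varepsilon\in\mathcal G$.

If $y=J_{B+C}x$, then $y=J_B(x-w)$ for some $w\in Cy$, and so $\|y-J_Bx\|\le\|w\|$. Combined with the identity $J_{B^{-1}}=\Id-J_B$, this gives $\|J_{A_\varepsilon}x-J_Ax\|\le\varepsilon$. It also gives
$$\|J_{B_\varepsilon}x-J_{A_\varepsilon}x\|\le\varepsilon\|\nabla f(J_{B_\varepsilon}x)\|\le2\varepsilon\,d_Z(J_{B_\varepsilon}x)\le2\varepsilon\,d_Z(x).$$
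Hence $B_\varepsilon\to A$ as $\varepsilon\downarrow0$, which proves both density claims.

\emph{Step 2: continuous dependence.} For $m\ge1$, consider the compact metrizable spaces
$$Q_m:=\menge{x\in X}{\|x\|\le m,\ d_Z(x)\ge1/m}\qquad\text{and}\qquad\Lambda_m:=Q_m\times[1/m,m]^{\NN}.$$
The condition that $J_A$ have no fixed point in $Q_m$ is open. So $\mathcal M_0:=\menge{A\in\mathcal M}{\zer A=Z}$ is a $G_\delta$ subset of $\mathcal M$. Each pair $(A,\lambda)\in\mathcal M_0\times\Lambda_m$, where $\lambda=(x_0,(\gamma_n)_\nnn)$, determines a proximal point sequence $(x_n)_\nnn$ and its limit $\zb\in Z$. We claim that each $x_n$, and also $\zb$, depends continuously on $(A,\lambda)$.

Let $A_k\to A$, $t_k\to t>0$, and $w_k\to w$. Put $y:=J_{tA}w$ and $a:=(w-y)/t\in Ay$. With $y_k,a_k$ from \eqref{e:graph}, we have $y_k=J_{t_kA_k}(y_k+t_ka_k)$, and so
$$\|J_{t_kA_k}w_k-y\|\le\|w_k-y_k-t_ka_k\|+\|y_k-y\|\to0.$$
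By induction, each $x_n$ is continuous. Fej\'er monotonicity gives $\|x_n-\zb\|\le2d_Z(x_n)$. Consequently, the oscillation of $\zb$ at $(A,\lambda)$ is at most $4d_Z(x_n)$ for every $n$, and therefore it is $0$.

\emph{Step 3: $\mathcal G$ is a $G_\delta$ set.} Let $E$ be the set of $z\in Z$ for which $N_Z(z)$ is a line. The cone $N_Z(z)$ is a subspace exactly when $z$ is in the relative interior of $Z$, and then it equals $(Z-Z)^\perp$. So $E$ is either empty or the relative interior of $Z$; in both cases it is open in $Z$.

Let $O_m$ be the set of $(A,\lambda)\in\mathcal M_0\times\Lambda_m$ for which there is $k\ge m$ such that $x_k\notin Z$ and at least one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\zb\in E$;
\item every $w\in\sss\cap N_Z(\zb)$ satisfies $\min_{m\le n\le k}\|w-s_n\|<1/m$ and $\min_{m\le n\le k}\|w-e_n\|<1/m$.
\end{enumerate}
If $x_k\notin Z$, then $x_{n+1}\neq x_n\notin Z$ for all $n\le k$. By Step~2, the vectors $s_n,e_n$ with $n\le k$ are then defined and continuous near $(A,\lambda)$. Conditions $x_k\notin Z$ and (a) persist under small perturbations of $(A,\lambda)$. So does (b), because $\sss$ is compact and the graph of $N_Z$ is closed. Hence $O_m$ is open. Since $\Lambda_m$ is compact,
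$$\mathcal G_m:=\menge{A\in\mathcal M_0}{\{A\}\times\Lambda_m\subseteq O_m}$$
is open in $\mathcal M_0$.

It remains to check that $\mathcal G=\bigcap_m\mathcal G_m$. The inclusion ``$\subseteq$'' follows from the compactness of $\sss\cap N_Z(\zb)$. Conversely, let $A\in\bigcap_m\mathcal G_m$. Every admissible choice of starting point and step sizes belongs to $\Lambda_m$ for all large $m$. The resulting sequence therefore never enters $Z$. Unless $\zb\in E$, condition (b) shows that every vector of $\sss\cap N_Z(\zb)$ is a cluster point of both $(s_n)_\nnn$ and $(e_n)_\nnn$. By Fact~\ref{f:BKW} there are no others. Thus $A\in\mathcal G$.
\end{proof}

\end{document}
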